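# Acceleration by Adaptive Diagonal Step Sizes: Proximal Point, Primal-Dual and Unconstrained Gradient Descent-Ascent Methods

Claude

*Autonomous unpublished manuscript*

**Abstract** Chen, Wu and Yu suggested, from experiments in total variation image restoration, that an adaptive proximal matrix may raise the rate of the proximal point algorithm from $O(1/N)$ to $O(1/N^2)$. This paper answers the worst-case question for the squared residual. For any maximal monotone operator on $\mathbb R^n$ with a zero, we change only the diagonal of a symmetric positive definite proximal matrix, each entry by at most an arbitrarily small $\delta$. The iterates converge, and the squared residual of the last iterate is $O(1/(N+\delta^2N^2))$, independently of the dimension. For perturbations of the identity, this is optimal in both $N$ and $\delta$. A similar rule makes plain gradient descent-ascent converge with positive step sizes, at the optimal rate $O(1/N^2)$, on every solvable unconstrained monotone Lipschitz problem. In contrast, uniformly positive definite proximal matrices cannot beat $1/N$ if they are fixed in advance, or if a correction step in a fixed metric is used. The constants in the upper bounds are explicit but large.

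**Keywords** Proximal Point Algorithm, Adaptive Step Size, Acceleration, Gradient Descent-Ascent, Total Variation

**AMS subject classifications** 47H05, 90C25, 90C47, 68U10

## 1. Introduction

An image $y\in\mathbb R^m$ is to be recovered from a blurred and noisy observation $z$. The total variation (TV) model of Rudin, Osher and Fatemi [22] does this by solving

$$\min_{y\in\mathcal Y}\ \mathcal E(y):=\|y\|_{TV}+\frac\lambda2\|By-z\|^2, \tag{1}$$

where $B$ is the blur and $\mathcal Y$ is a box or the whole space. Let $A^T$ be the discrete gradient and $\mathcal X$ the product of $m$ unit discs. Then (1) is equivalent to

$$\min_{y\in\mathcal Y}\max_{x\in\mathcal X}\ \Phi(x,y):=y^TAx+\frac\lambda2\|By-z\|^2. \tag{2}$$

The methods of Arrow and Hurwicz [1], Zhu and Chan [26], and Chambolle and Pock [6] have the form

$$\begin{cases}y^{k+1}=\arg\min_{y\in\mathcal Y}\{\sigma_k\Phi(x^k,y)+\frac12\|y-y^k\|^2\},\\ x^{k+1}=\arg\max_{x\in\mathcal X}\{\tau_k\Phi(x,\,y^{k+1}+\theta_k(y^{k+1}-y^k))-\frac12\|x-x^k\|^2\}.\end{cases} \tag{3}$$

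He and Yuan [14] interpreted (3) as a proximal point algorithm (PPA). In [7], Chen, Wu and Yu allowed the proximal matrix to change at every iteration, with a correction step to ensure convergence. Their experiments led them to suggest that the rate might sometimes be $O(1/N^2)$. This raises a general question: *can adapting the proximal matrix, within fixed bounds, improve the order of convergence?*

We measure the error by the squared residual of the optimality condition. For the PPA with a fixed matrix it is $O(1/N)$ [4], and this is sharp in the plane [12]. The rate $O(1/N^2)$ has been obtained by adding a Halpern anchor [13] or an inertial term; see Kim [15], Lieder [17], and, for explicit methods, Yoon and Ryu [24]. This order is optimal for deterministic methods [18, 24]. Related schemes give $o(1/N^2)$ on each fixed problem [2, 3, 25].

Diagonal preconditioning [19], residual balancing [11] and variable metric splitting [9] act on the proximal matrix instead. To our knowledge, their analyses do not improve the order for merely monotone problems. For gradient descent-ascent (GDA), Shugart and Altschuler [23] obtained convergence on convex-concave problems from schedules containing negative step sizes, and showed that schedules cannot do without them.

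This paper shows that coordinatewise adaptivity is enough.

- A diagonal change of size $\delta$ in a symmetric positive definite proximal matrix gives the rate $O(1/(N+\delta^2N^2))$ for every solvable maximal monotone inclusion (Theorem 3). The rule needs neither $N$ nor the distance to a solution.
- Simultaneous GDA, with positive step sizes that stay arbitrarily close to a small constant in relative terms, has rate $O(1/N^2)$ on solvable unconstrained monotone Lipschitz problems (Theorem 4).
- The bound of Theorem 3 is optimal for perturbations of the identity. Under uniform positive definiteness, no matrix schedule gives a worst-case acceleration, and neither does the corrected method of [7]. Bounded adaptive scalars $\tau_k,\sigma_k,\theta_k$ also fail (Theorem 5).

In both methods, past information enters only through the step sizes. We borrow a moving anchor of the kind underlying [2, 3, 25] and, for GDA, the optimistic term of Popov [20]. Each coordinate of these terms is then truncated until a small change of step size can realize it. This deletes the terms entirely in any coordinate that is at rest, so the existing proofs do not apply. The main work is to construct a Lyapunov function that survives the truncation. Coordinatewise rules of other kinds are common in machine learning [10, 16, 21].

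Section 2 collects the preliminaries. Section 3 gives the algorithms, their convergence and the lower bounds. Section 4 treats TV restoration, and Section 5 concludes. The Appendix verifies three conditions used in Section 3.

## 2. Preliminaries

### 2.1. The monotone reformulation of (2)

Put $u=(x,y)$ and $\Omega=\mathcal X\times\mathcal Y$, and let $N_\Omega$ be the normal cone. The saddle points of (2) are the zeros of the maximal monotone operator

$$T(u)=\begin{pmatrix}-A^Ty\\ Ax+\lambda B^T(By-z)\end{pmatrix}+N_\Omega(u). \tag{4}$$

Until Section 4, $T$ is an arbitrary maximal monotone operator on $\mathbb R^n$ whose zero set $\Omega^*$ is nonempty. We write $\|u\|_M^2=\langle Mu,u\rangle$.

### 2.2. PPA method

The PPA with proximal matrices $M_k$ determines $u^{k+1}$ from

$$v^{k+1}:=M_k(u^k-u^{k+1})\in T(u^{k+1}). \tag{5}$$

We call $v^{k+1}$ the residual. If $M_k=M$ is symmetric positive definite for all $k<N$, then [4] gives, for every $u^*\in\Omega^*$,

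$$\|u^N-u^*\|_M\le\|u^0-u^*\|_M,\qquad \|v^N\|_{M^{-1}}^2=\|u^N-u^{N-1}\|_M^2\le\frac{\|u^0-u^*\|_M^2}{N}. \tag{6}$$

In [7], the matrices may be nonsymmetric but are uniformly positive definite:

$$\langle M_ku,u\rangle\ge c\|u\|^2\quad\text{for all }u\text{ and }k,\text{ with }c>0. \tag{7}$$

There, (5) yields a predictor $\tilde u^k$, which is corrected using a fixed symmetric positive definite matrix $H$:

$$M_k(u^k-\tilde u^k)\in T(\tilde u^k),\qquad u^{k+1}=u^k-\alpha_kH^{-1}M_k(u^k-\tilde u^k). \tag{8}$$

### 2.3. A truncation and its potential

Fix $\delta>0$. For real $p$ and $b$, define

$$\psi(p,b)=\operatorname{sign}(p)\min\{|p|,\delta|b|\},\qquad \Psi(p,b)=\int_0^b\psi(p,t)\,dt.$$

For vectors, $\psi$ acts coordinatewise and $\Psi(p,b)=\sum_i\Psi(p_i,b_i)$.

**Lemma 1.** *Let $p,b,e,h\in\mathbb R^n$ and $0<\gamma\le1$.*

*(a) The map $\psi$ is $1$-Lipschitz in $p$ and $\delta$-Lipschitz in $b$. Moreover, $\langle p,\psi(p,b)\rangle\ge\|\psi(p,b)\|^2$ and $\|\psi(\gamma p,b)-\psi(p,b)\|\le(1-\gamma)\delta\|b\|$.*

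*(b) $|\Psi(p,b)|\le\frac\delta2\|b\|^2$.*

*(c) $|\Psi(p,b+e)-\Psi(p,b)-\langle\psi(p,b),e\rangle|\le\frac\delta2\|e\|^2$.*

*(d) $|\Psi(p+h,b)-\Psi(p,b)-\langle h,b\rangle|\le\frac1\delta\|h\|\,\|\psi(p,b)\|+\frac1{2\delta}\|h\|^2$.*

*(e) $|\Psi(\gamma p,b)-\Psi(p,b)|\le\frac\delta4\|b\|^2\log(1/\gamma)$.*

*Proof.* By summation and the Cauchy-Schwarz inequality, it suffices to take $n=1$. Part (a) follows from the definition and from $\gamma|\psi(p,b)|\le|\psi(\gamma p,b)|\le|\psi(p,b)|$. Integration in $b$ gives (b) and (c).

Explicitly, $\Psi=pb-\operatorname{sign}(b)\,p|p|/(2\delta)$ if $|p|\le\delta|b|$, and $\Psi=\operatorname{sign}(p)\,\delta b|b|/2$ otherwise. Hence

$$\partial_p\Psi(p,b)=\operatorname{sign}(b)\max\{|b|-|p|/\delta,\,0\}.$$

It follows that $|\partial_p\Psi-b|=|\psi|/\delta$ and $|p\,\partial_p\Psi|\le\delta b^2/4$. Integrating the first relation and using (a) gives (d). Integrating the second gives (e). $\square$

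## 3. Proposed Algorithms and Their Convergence

### 3.1. Algorithms

Let $M$ be symmetric with $\mu I\preceq M\preceq I$ and $\mu>0$. The upper bound is only a normalization, since $T$ and $M$ can be divided by the same number. Choose

$$0<\delta\le\frac\mu{20},\qquad k_0=\lceil1000/\delta^2\rceil,\qquad \beta_k=\frac8k. \tag{9}$$

Write $d^k=u^{k+1}-u^k$. Each algorithm specifies a vector $b^k$ and keeps a memory vector $q^k$. We set $q^k=p^k=s^k=0$ for $k\le k_0$, and

$$p^k=\beta_kq^k,\qquad s^k=\psi(p^k,b^k),\qquad q^{k+1}=q^k+d^k-s^k\qquad(k\ge k_0). \tag{10}$$

We use the convention $0/0=0$.

> **DPPA: Diagonally adaptive PPA**
>
> **Adaptation Step:** If $k\le k_0$, let $\Lambda_k=0$. Otherwise, let $\Lambda_k$ be diagonal with entries
> $$(\Lambda_k)_{ii}=\psi(p_i^k,d_i^{k-1})/d_i^{k-1}\in[-\delta,\delta].$$
> **Proximal Step:** Compute $u^{k+1}$ from (5) with $M_k=M+\Lambda_k$. Update the memory with $b^k=d^k$.

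The second algorithm applies when $T=F:\mathbb R^n\to\mathbb R^n$ is monotone and $L$-Lipschitz. For this algorithm we take $M=I$, $\mu=1$ and $0<\eta\le\delta^2/(1000L)$.

> **DGDA: Diagonally adaptive GDA**
>
> **Adaptation Step:** Let $b^k=-\eta F(u^k)$, with $b^{-1}=b^0$, and let $\xi^k=\psi(b^{k-1}-b^k,b^k)$. Put
> $$\eta_i^k=\eta\Big(1-\frac{s_i^k+\xi_i^k}{b_i^k}\Big)\in[(1-2\delta)\eta,\ (1+2\delta)\eta].$$
> **Gradient Step:** Set $u_i^{k+1}=u_i^k-\eta_i^kF_i(u^k)$ for all $i$. Update the memory.

Put $e^k=b^{k+1}-b^k$. The Appendix shows that, for both algorithms, there are vectors $\xi^k$ and numbers $G_k$ such that the following hold for all $k\ge k_0$ and $u^*\in\Omega^*$.

**C1:** $|d_i^k-b_i^k|\le2\delta|b_i^k|$ for every $i$.

**C2:** $\frac25\|b^k\|_M^2\le G_k\le\frac34\|b^k\|_M^2$, and

$$G_{k+1}-G_k+2\delta\|e^k\|^2+\tfrac18\|\xi^k\|_{M^{-1}}^2\le\langle s^k,e^k\rangle+\beta_k^2\|b^k\|^2.$$

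**C3:** $\frac12\|u^{k+1}-u^*\|_M^2\le\frac12\|u^k-u^*\|_M^2-\langle s^k+\xi^k,u^k-u^*\rangle+\|b^k\|^2$.

We record a consequence of C1 alone. Let $h^k=\beta_k(d^k-s^k)$. Since $\|d^k-s^k-b^k\|\le3\delta\|b^k\|\le0.15\|b^k\|$, we have for $k\ge k_0$

$$p^{k+1}=\tfrac k{k+1}(p^k+h^k),\qquad \|h^k\|\le1.15\,\beta_k\|b^k\|,\qquad \langle h^k,b^k\rangle\ge0.85\,\beta_k\|b^k\|^2. \tag{11}$$

### 3.2. Convergence

Fix $u^*\in\Omega^*$, and put $a^k=u^k-q^k$ and $t_k=\delta^2k^2/128$. Define

$$E_k=G_k-\Psi(p^k,b^k),\qquad P_k=\tfrac12\|u^k-u^*\|_M^2+\tfrac12\|a^k-u^*\|^2,\qquad V_k=P_k+t_{k-1}E_k.$$

By C2, Lemma 1(b) and $\delta\le\mu/20$,

$$\tfrac13\|b^k\|_M^2\le E_k\le\|b^k\|_M^2\le\|b^k\|^2. \tag{12}$$

The next theorem replaces the contraction inequality of [7].

**Theorem 1.** *For DPPA and DGDA, and all $k\ge k_0$,*

$$V_{k+1}\le\Big(1+\frac4{t_k}\Big)V_k-\frac{\delta^2k}{128}\|b^k\|^2-\frac18\langle s^k,q^k\rangle. \tag{13}$$

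*Proof.* We omit the index $k$ from $b,e,h,s,q,\xi$ and $\beta$.

*Step 1: the change in $E_k$.* Move through the pairs

$$(p^k,b)\to(p^k,b+e)\to(p^k+h,b+e)\to(p^{k+1},b+e),$$

applying Lemma 1(c), (d) and (e) in turn. Since $\|\psi(p^k,b+e)\|\le\|s\|+\delta\|e\|$, the increment $\Psi(p^{k+1},b^{k+1})-\Psi(p^k,b^k)$ is at least

$$\langle s,e\rangle-\frac\delta2\|e\|^2+\langle h,b+e\rangle-\frac{\|h\|}\delta\big(\|s\|+\delta\|e\|\big)-\frac{\|h\|^2}{2\delta}-\frac\delta{4k}\|b+e\|^2.$$

Use $2\|h\|\|e\|\le\delta\|e\|^2+\|h\|^2/\delta$ and $\|b+e\|^2\le2\|b\|^2+2\|e\|^2$. The total loss in $\|e\|^2$ is then at most $2\delta\|e\|^2$. Subtracting from C2 gives

$$E_{k+1}-E_k+\frac18\|\xi\|_{M^{-1}}^2\le-\langle h,b\rangle+\frac{\|h\|\|s\|}\delta+\frac{3\|h\|^2}{2\delta}+\Big(\frac\delta{2k}+\beta^2\Big)\|b\|^2.$$

By (9), $\beta\le\delta/2500$. By (11), the last two terms therefore sum to at most $0.1\,\beta\|b\|^2$. Also,

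$$\frac{\|h\|\|s\|}\delta\le\frac\beta4\|b\|^2+\frac{3\beta}{2\delta^2}\|s\|^2.$$

Together with the last inequality in (11), this yields

$$E_{k+1}-E_k\le-\frac\beta2\|b\|^2+\frac{3\beta}{2\delta^2}\|s\|^2-\frac18\|\xi\|_{M^{-1}}^2. \tag{14}$$

*Step 2: the change in $P_k$.* By (10), $a^{k+1}=a^k+s$. Hence C3 gives

$$P_{k+1}-P_k\le-\langle s,q\rangle+\tfrac12\|s\|^2+\|b\|^2+\|\xi\|_{M^{-1}}\sqrt{2P_k}.$$

Lemma 1(a) gives $\langle s,q\rangle\ge\|s\|^2/\beta$, and we have $\beta\le1/4$. Applying Young's inequality to the last term, we obtain

$$P_{k+1}-P_k\le-\frac18\langle s,q\rangle-\frac3{4\beta}\|s\|^2+\|b\|^2+\frac{t_k}8\|\xi\|_{M^{-1}}^2+\frac4{t_k}P_k. \tag{15}$$

*Step 3: combination.* Multiply (14) by $t_k=\delta^2/(2\beta^2)$ and add (15). The terms in $\|s\|^2$ and $\|\xi\|_{M^{-1}}^2$ cancel. By (12), $(t_k-t_{k-1})E_k\le2t_k\|b\|^2/k$. In the resulting bound for $V_{k+1}-V_k$, the coefficient of $\|b\|^2$ is

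$$-\frac{4t_k}k+\frac{2t_k}k+1=1-\frac{\delta^2k}{64}\le-\frac{\delta^2k}{128}.$$

Since $P_k\le V_k$, this proves (13). $\square$

**Theorem 2.** *For DPPA and DGDA, $u^k$ converges to a point of $\Omega^*$ and $k\|b^k\|\to0$. Moreover, for $k\ge k_0$ and every $u^*\in\Omega^*$,*

$$\|b^k\|_M^2\le\frac{800}{\delta^2(k+1)^2}\Big(\|u^{k_0}-u^*\|^2+8k_0\|b^{k_0}\|_M^2\Big). \tag{16}$$

*Proof.* We have $\sum_{k\ge k_0}4/t_k\le512/999<\log2$. By (13), $V_k\le2V_{k_0}$, the sequence $V_k$ converges, and

$$\sum_kk\|b^k\|^2<\infty,\qquad \sum_k\langle s^k,q^k\rangle<\infty. \tag{17}$$

By (12), $\|b^k\|_M^2\le6V_{k_0}/t_{k-1}$. Since $q^{k_0}=0$ and $t_{k_0-1}\le8k_0$, the bracket in (16) bounds $V_{k_0}$. This gives (16).

Inserting $\|s^k\|\le\delta\|b^k\|$ into (14) gives $E_{k+1}\le E_k+\beta_k\|b^k\|^2$, and hence

$$t_kE_{k+1}\le t_{k-1}E_k+\frac{10t_k}k\|b^k\|^2.$$

The last term is summable by (17), so $t_{k-1}E_k$ converges. The limit is zero because $\sum_kkE_k<\infty$. Thus $k\|b^k\|\to0$.

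We next show that $q^k$ converges. Considering the two cases in the definition of $s_i^k$, we find

$$|q_i^kb_i^k|\le\frac{s_i^kq_i^k}\delta+\frac\delta{\beta_k}(b_i^k)^2.$$

The right side is summable by (17). Since $|q_i^{k+1}-q_i^k|\le2|b_i^k|$, the increments of $(q_i^k)^2$ are absolutely summable. So $|q_i^k|$ converges. The increments of $q_i^k$ tend to zero, so $q_i^k$ converges as well.

Finally, $u^k$ is bounded and the residual tends to zero. The graph of $T$ is closed, so every cluster point lies in $\Omega^*$. Let $u'$ and $u''$ be cluster points. Subtracting the two convergent sequences $V_k$ defined with $u^*=u'$ and $u^*=u''$ shows that

$$\langle(M+I)u^k-q^k,\ u'-u''\rangle$$

converges. Taking limits along the two subsequences gives $\|u'-u''\|_{M+I}=0$. $\square$

### 3.3. Convergence rate

**Theorem 3.** *Let $T$ be maximal monotone on $\mathbb R^n$, let $u^*\in\Omega^*$, and choose the parameters by (9). For all $N\ge1$, DPPA satisfies*

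$$\|v^N\|_{M^{-1}}^2\le\frac{8000\,\|u^0-u^*\|_M^2}{\mu\,(N+\delta^2N^2)}. \tag{18}$$

*Moreover, $\|v^N\|^2=o(1/N^2)$.*

*Proof.* Put $R=\|u^0-u^*\|_M$. For $N\le k_0$, (18) follows from (6), because $1+\delta^2N\le1002$.

By (6), the bracket in (16) is at most $R^2/\mu+8R^2\le9R^2/\mu$. Also,

$$\|v^N\|_{M^{-1}}\le(1+\delta/\mu)\|d^{N-1}\|_M\le1.05\,\|b^{N-1}\|_M.$$

For $N>k_0$, (16) therefore gives $\|v^N\|_{M^{-1}}^2\le7938R^2/(\mu\delta^2N^2)$. In this range $N+\delta^2N^2\le1.001\,\delta^2N^2$, which proves (18). The last assertion follows from Theorem 2. $\square$

**Theorem 4.** *Let $F:\mathbb R^n\to\mathbb R^n$ be monotone and $L$-Lipschitz, with $F(u^*)=0$. Let $0<\delta\le1/20$ and $0<\eta\le\delta^2/(1000L)$. For all $N\ge1$, DGDA satisfies*

$$\|F(u^N)\|\le\frac{90\,\|u^0-u^*\|}{\delta\eta N}. \tag{19}$$

*Moreover, $\|F(u^N)\|^2=o(1/N^2)$.*

*Proof.* Put $R=\|u^0-u^*\|$ and $\ell=\eta L$, so that $\ell k_0\le1.001$. At every step,

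$$\|d^k\|\le1.1\|b^k\|\le1.1\,\ell\|u^k-u^*\|.$$

Hence $\|u^k-u^*\|^2\le\exp(2.2\,\ell k_0)R^2\le9.1R^2$ for $k\le k_0$. For $N\le k_0$, this gives $\eta\|F(u^N)\|\le4R/N$.

The bracket in (16) is at most $9.1R^2(1+8k_0\ell^2)\le10R^2$, which proves (19) for $N\ge k_0$. The last assertion follows from Theorem 2. $\square$

**Remarks:**

**R1:** With $\delta=1/20$ and the largest admissible $\eta$, (19) is $O(L\|u^0-u^*\|/N)$. This matches the lower bound of [24] up to an absolute constant.

**R2:** Suppose that $\operatorname{dist}_M(u,\Omega^*)\le\varkappa\|v\|_{M^{-1}}$ whenever $v\in T(u)$. Restart the counter and memory of DPPA whenever the residual has halved. By (18), each halving takes at most $\lceil180\varkappa/(\delta\sqrt\mu)\rceil$ steps. With $M_k=I$, a planar skew-symmetric operator of norm $1/\varkappa$ needs order $\varkappa^2$ steps as $\varkappa\to\infty$.

### 3.4. Lower bounds

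The operators below come from unconstrained bilinear saddle-point problems. They are linear and skew-symmetric, with unique zero $u^*=0$. Unless stated otherwise, the parameters may be chosen adaptively, with full knowledge of the problem.

**Theorem 5.** *Fix $N\ge1$ and $c>0$. In each case there are such an operator $T$ and a point $u^0\ne0$ for which the stated bound holds.*

*(a) Let $0\le\delta\le1/2$. Every run of (5) with $\|M_k-I\|\le\delta$ satisfies*

$$\|Tu^N\|^2\ge\frac{\exp(-5)\,\|u^0\|^2}{N+\delta^2N^2}.$$

*(b) Let $r$ be even. In dimension $2r^2$, every run of (5) with block-scalar matrices $M_k=S_k\otimes I_{2r}$ obeying (7) satisfies*

$$\|Tu^N\|^2\ge\frac{c^2\|u^0\|^2}{3N}.$$

*The same bound holds in dimension $r$ for any sequence of matrices that obeys (7) and is fixed before $T$ and $u^0$ are chosen.*

*(c) Every run of (3), with $\lambda=0$, no constraints, $\tau_k,\sigma_k>0$ and $\theta_k\tau_k\sigma_k\le1/c^2$, satisfies*

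$$\|Tu^N\|^2\ge\frac{c^2\|u^0\|^2}{4N}.$$

*(d) Let $H\in\mathbb R^{2\times2}$ have condition number $\kappa$. Every run of (8) obeying (7), with arbitrary real $\alpha_k$, satisfies*

$$\|Tu^N\|^2\ge\frac{c^2\|u^0\|^2}{16\kappa^2N}.$$

*Proof.* Write $J=\begin{pmatrix}0&-I\\ I&0\end{pmatrix}$. Every operator used below satisfies $\|Tu\|=\omega\|u\|$.

(a) Take $T=\omega J$ on $\mathbb R^2$, with $\omega^{-2}=N+\delta^2N^2$. We have $u^k=u^{k+1}+\omega M_k^{-1}Ju^{k+1}$ and $\|M_k^{-1}-I\|\le2\delta$. Therefore

$$\|u^k\|\le(1+\omega^2/2+2\delta\omega)\|u^{k+1}\|.$$

Since $N\omega^2\le1$ and $N\delta\omega\le1$, we obtain $\|u^N\|\ge\exp(-5/2)\|u^0\|$.

(b) Regard $u$ as a pair $(U_+,U_-)$ of $r\times r$ matrices, with the Frobenius norm. Then $M_k$ acts as left multiplication by $S_k$. Take

$$T(U_+,U_-)=\omega(JU_+,-JU_-),\qquad \omega=c/\sqrt N,\qquad U_\pm^0=I.$$

The iteration is $U_\pm^{k+1}=(I\pm\omega S_k^{-1}J)^{-1}U_\pm^k$. By (7), $\|S_k^{-1}\|\le1/c$, so

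$$\big|\det\big(I-\omega^2(S_k^{-1}J)^2\big)\big|\le(1+1/N)^r.$$

Apply the arithmetic-geometric mean inequality to the squared singular values of $U_+^N$ and $U_-^N$. It gives

$$\|u^N\|^2\ge2r\,|\det U_+^N\det U_-^N|^{1/r}\ge2r(1+1/N)^{-N}\ge\|u^0\|^2/3.$$

If the $S_k$ are fixed in advance, each of the $2r$ columns is a run on $\mathbb R^r$ starting from a unit vector. At least one column ends with squared norm at least $1/3$.

(c) Take $A=\omega I_2$ with $\omega^2=c^2/(2N)$, and $x^0=(1,0)$, $y^0=(0,1)$. Let $U^k$ have rows $x^k$ and $y^k$. A step of (3) multiplies $U^k$ on the left by

$$\begin{pmatrix}1-(1+\theta_k)\tau_k\sigma_k\omega^2&\tau_k\omega\\ -\sigma_k\omega&1\end{pmatrix}.$$

Its determinant is $1-\theta_k\tau_k\sigma_k\omega^2\ge1-1/(2N)$. Hence $\|u^N\|^2\ge2\det U^N\ge1=\|u^0\|^2/2$.

(d) Take $T=\omega J$ on $\mathbb R^2$, with $\omega^2=c^2/(8\kappa N)$, and put $v=M_k(u^k-\tilde u^k)=\omega J\tilde u^k$. By (7), $\|u^k-\tilde u^k\|\le\|v\|/c$. Since $\omega\le c/2$ and $\langle v,\tilde u^k\rangle=0$, it follows that

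$$\|v\|\le2\omega\|u^k\|,\qquad |\langle v,u^k\rangle|\le\|v\|^2/c.$$

Minimizing over $\alpha_k$ gives

$$\|u^{k+1}\|_H^2\ge\|u^k\|_H^2-\frac{\langle v,u^k\rangle^2}{\|v\|_{H^{-1}}^2}\ge\Big(1-\frac{4\kappa\omega^2}{c^2}\Big)\|u^k\|_H^2=\Big(1-\frac1{2N}\Big)\|u^k\|_H^2.$$

Thus $\|u^N\|^2\ge\|u^0\|^2/(2\kappa)$. $\square$

## 4. Application to TV image restoration

We apply DPPA to (4). To keep every step separable, we linearize the data term as in [8]. Put

$$\rho=\|A\|+\lambda\|B\|^2,\qquad \widehat M=2\rho I-\begin{pmatrix}0&A^T\\ A&\lambda B^TB\end{pmatrix}.$$

Then $\rho I\preceq\widehat M\preceq3\rho I$. Run DPPA on $T/(3\rho)$ with $M=\widehat M/(3\rho)$, $\mu=1/3$ and $\delta=1/60$. Writing out the two block rows of (5) gives the following method.

> **DPDA: Diagonally adaptive primal-dual algorithm**
>
> Compute $\Lambda_k$ as in DPPA, and let $\operatorname{diag}(D_x,D_y)=(2\rho I+3\rho\Lambda_k)^{-1}$. Set
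> $$y^{k+1}=\operatorname{proj}_{\mathcal Y}\big(y^k-D_y(Ax^k+\lambda B^T(By^k-z))\big),$$
> $$x^{k+1}=\operatorname{proj}_{\mathcal X}^{D_x^{-1}}\big(x^k+D_xA^T(2y^{k+1}-y^k)\big).$$

The second projection is taken in the norm $\|\cdot\|_{D_x^{-1}}$. At each pixel it sends $(\bar x_1,\bar x_2)$ to $(\bar x_j/(1+t\tau_j))_{j=1,2}$. Here $\tau_1,\tau_2$ are the corresponding entries of $D_x$, and $t\ge0$ is the least value giving a point of the disc. An iteration applies each of $A,A^T,B,B^T$ once. Every step size lies within three percent of $1/(2\rho)$.

**Corollary 1.** *Suppose that (2) has a saddle point $u^*=(x^*,y^*)$. The iterates of DPDA converge to a saddle point, and for $N\ge1$,*

$$\operatorname{dist}(0,T(u^N))\le\frac{3\cdot10^4\,\rho\,\|u^0-u^*\|}N.$$

*Moreover, $\operatorname{dist}(0,T(u^N))^2=o(1/N^2)$ and $\mathcal E(y^N)-\mathcal E(y^*)=o(1/N)$.*

*Proof.* Convergence and the residual estimates follow from Theorems 2 and 3, after undoing the scaling. For $v\in T(u^N)$ and $x\in\mathcal X$, convexity and concavity give

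$$\Phi(x,y^N)-\Phi(x^N,y^*)\le\langle v,\,u^N-(x,y^*)\rangle.$$

Maximize over $x$ and use $\Phi(x^N,y^*)\le\mathcal E(y^*)$. This yields

$$\mathcal E(y^N)-\mathcal E(y^*)\le\|v\|\big(2\sqrt m+\|y^N-y^*\|\big).\qquad\square$$

## 5. Conclusion

Adapting the proximal matrix can improve the order of convergence for every solvable monotone inclusion, and an arbitrarily small diagonal change suffices. The corrected method of [7] does not have this worst-case guarantee. For unconstrained monotone Lipschitz problems, adaptive positive step sizes also make GDA converge at the optimal order.

The rate $1/N^2$ proved here concerns the squared residual, not the objective gap. The lower bounds use general bilinear problems rather than TV instances. The constants, including the initial phase of $k_0$ iterations, are far too conservative for computation, and no numerical advantage over anchored methods is claimed. Whether Theorem 4 extends to projected GDA on general convex sets remains open.

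## Appendix

Here we verify C1–C3 for the two algorithms.

**Lemma A1.** *DPPA satisfies C1–C3.*

*Proof.* Since $b^k=d^k$, C1 is immediate. Put $w^k=\Lambda_kd^k$ and $\xi^k=w^k-s^k$. The definition of $\Lambda_{k+1}$ gives

$$\xi^{k+1}=\Lambda_{k+1}e^k+\psi(p^{k+1},d^k)-\psi(p^{k+1},d^{k+1}).$$

Consequently,

$$\|\xi^k\|\le2\delta\|d^k\|,\qquad \|\xi^{k+1}\|\le2\delta\|e^k\|. \tag{20}$$

Define

$$G_k=\tfrac12\|d^k\|_M^2+\langle w^k,d^k\rangle+\tfrac1{2\delta}\|\xi^k\|^2.$$

The two-sided bound in C2 follows from (20) and $\delta\|d^k\|^2\le\|d^k\|_M^2/20$.

Monotonicity of $T$ at $u^{k+1}$ and $u^{k+2}$ gives $\langle Me^k+w^{k+1}-w^k,d^{k+1}\rangle\le0$. Equivalently,

$$\tfrac12\|d^{k+1}\|_M^2+\langle w^{k+1},d^{k+1}\rangle-\tfrac12\|d^k\|_M^2-\langle w^k,d^k\rangle+\tfrac12\|e^k\|_M^2\le\langle s^k+\xi^k,e^k\rangle.$$

Use $\langle\xi^k,e^k\rangle\le\|\xi^k\|^2/(4\delta)+\delta\|e^k\|^2$ and (20) to get

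$$G_{k+1}-G_k+\Big(\frac\mu2-3\delta\Big)\|e^k\|^2+\frac{\|\xi^k\|^2}{4\delta}\le\langle s^k,e^k\rangle.$$

This implies C2, because $\mu\ge20\delta$.

Finally, monotonicity at $u^{k+1}$ and $u^*$ gives $\langle Md^k+w^k,u^{k+1}-u^*\rangle\le0$. Expanding,

$$\tfrac12\|u^{k+1}-u^*\|_M^2-\tfrac12\|u^k-u^*\|_M^2\le-\langle w^k,u^k-u^*\rangle-\tfrac12\|d^k\|_M^2-\langle w^k,d^k\rangle.$$

The last two terms have a nonpositive sum, so C3 holds. $\square$

For DGDA we need to control second differences of a monotone map. The argument below is in the spirit of the transportation formula of [5].

**Lemma A2.** *Let $f:\mathbb R^n\to\mathbb R^n$ be monotone and $\ell$-Lipschitz, with $\ell>0$. For points $u_-,u_0,u_+$, put $Q_\pm=\langle f(u_\pm)-f(u_0),u_\pm-u_0\rangle$. Then*

$$\|f(u_+)-2f(u_0)+f(u_-)\|^2\le16\ell(Q_++Q_-)+4\ell^2\|u_+-2u_0+u_-\|^2.$$

*Proof.* After translations, assume that $u_0=0$ and $f(0)=0$. Put $j=f(u_+)+f(u_-)$, $w=u_++u_-$ and $\zeta=j/(4\ell)$. Then $\|f(\zeta)\|\le\|j\|/4$. Adding the two inequalities $\langle f(u_\pm)-f(\zeta),u_\pm-\zeta\rangle\ge0$ gives

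$$\frac{\|j\|^2}{4\ell}\le Q_++Q_-+\frac14\|j\|\|w\|+\frac{\|j\|^2}{8\ell}.$$

The claim follows from $\frac14\|j\|\|w\|\le\frac{\|j\|^2}{16\ell}+\frac\ell4\|w\|^2$. $\square$

**Lemma A3.** *DGDA satisfies C1–C3, with the vectors $\xi^k$ defined in the algorithm.*

*Proof.* We have $d^k=b^k-s^k-\xi^k$, with $|s_i^k|,|\xi_i^k|\le\delta|b_i^k|$. This gives C1. Expanding $\|u^k+d^k-u^*\|^2$ gives C3, since $\langle b^k,u^k-u^*\rangle\le0$ and $\|d^k\|\le1.1\|b^k\|$.

It remains to prove C2. Put $\ell=\eta L\le\delta^2/1000$. The Lipschitz condition gives $\|e^k\|\le1.1\,\ell\|b^k\|$, and therefore

$$\|b^{k-1}\|,\ \|b^{k-2}\|\le1.01\|b^k\|,\qquad \|e^{k-1}\|,\ \|e^{k-2}\|\le2\ell\|b^k\|. \tag{21}$$

By monotonicity, $Q_k:=-\langle e^k,d^k\rangle\ge0$. Substituting the formula for $d^k$ gives

$$\tfrac12\|b^{k+1}\|^2-\tfrac12\|b^k\|^2+Q_k=\tfrac12\|e^k\|^2+\langle s^k,e^k\rangle+\langle\xi^k,e^k\rangle. \tag{22}$$

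*Step 1: the truncated optimistic term.* Define

$$\Theta(p,b)=\Psi(p,b)-\langle p,b\rangle,\qquad \Theta_k=\Theta(e^{k-1},b^k),\qquad j=e^k-e^{k-1}.$$

Since $\xi^k=-\psi(e^{k-1},b^k)$, Lemma 1(c) gives

$$-\langle\xi^k,e^k\rangle\ge\Theta(e^{k-1},b^{k+1})-\Theta_k+\langle e^{k-1},e^k\rangle-\tfrac\delta2\|e^k\|^2.$$

Lemma 1(d), with $p=e^k$ and $h=-j$, gives

$$\Theta(e^{k-1},b^{k+1})\ge\Theta_{k+1}-\frac{\|j\|\|e^k\|}\delta-\frac{\|j\|^2}{2\delta}.$$

We also have $\langle e^{k-1},e^k\rangle\ge\|e^k\|^2-\|j\|\|e^k\|$ and

$$\Big(1+\frac1\delta\Big)\|j\|\|e^k\|+\frac{\|j\|^2}{2\delta}\le\frac18\|e^k\|^2+\frac3{\delta^2}\|j\|^2.$$

Inserting these estimates into (22) yields

$$\tfrac12\|b^{k+1}\|^2+\Theta_{k+1}-\tfrac12\|b^k\|^2-\Theta_k+Q_k+0.35\|e^k\|^2\le\langle s^k,e^k\rangle+\frac3{\delta^2}\|j\|^2. \tag{23}$$

*Step 2: the second difference.* We have $s^{k_0}=s^{k_0-1}=0$. For $k>k_0$, Lemma 1(a), (11) and (21) give

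$$\|s^k-s^{k-1}\|\le\delta\|e^{k-1}\|+\tfrac\delta k\|b^{k-1}\|+\|h^{k-1}\|\le\delta\|e^{k-1}\|+2\beta_k\|b^k\|.$$

Since $\|\xi^k\|\le\|e^{k-1}\|$ and $\|\xi^{k-1}\|\le\|e^{k-2}\|$, it follows for all $k\ge k_0$ that

$$\|d^k-d^{k-1}\|\le3\|e^{k-1}\|+\|e^{k-2}\|+2\beta_k\|b^k\|.$$

Let $W_k=\|e^{k-1}\|^2+\|e^{k-2}\|^2+\beta_k^2\|b^k\|^2$, so that $\|d^k-d^{k-1}\|^2\le14W_k$. Apply Lemma A2 to $f=\eta F$ at $u^{k-1},u^k,u^{k+1}$:

$$\frac3{\delta^2}\|j\|^2\le\frac{48\ell}{\delta^2}(Q_k+Q_{k-1})+\frac{168\ell^2}{\delta^2}W_k\le\frac12(Q_k+Q_{k-1})+\frac1{20}W_k. \tag{24}$$

*Step 3: the energy.* Define

$$G_k=\tfrac12\|b^k\|^2+\Theta_k+\tfrac12Q_{k-1}+\tfrac14\|e^{k-1}\|^2+\tfrac1{20}\|e^{k-2}\|^2.$$

Combining (23) and (24) gives

$$G_{k+1}-G_k+0.1\|e^k\|^2+0.15\|e^{k-1}\|^2\le\langle s^k,e^k\rangle+\tfrac1{20}\beta_k^2\|b^k\|^2.$$

This implies the recursion in C2, because $2\delta\le0.1$ and $\|\xi^k\|\le\|e^{k-1}\|$.

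Lemma 1(d) at $p=0$ gives $|\Theta_k|\le\|e^{k-1}\|^2/(2\delta)$. Also, $Q_{k-1}\le\ell\|d^{k-1}\|^2\le2\ell\|b^k\|^2$. By (21), we conclude that $|G_k-\frac12\|b^k\|^2|\le0.01\|b^k\|^2$, which completes the proof of C2. $\square$
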